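\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{\bf Tight Sensitivity of Flats\\ For Projective Clustering in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A projective clustering of $n$ points in $\R^d$ is a choice of $k$ affine $j$-dimensional subspaces (flats) that minimizes the sum, the sum of squares, or the maximum of the distances from the points to their nearest flats. Near-linear approximation schemes are known for one flat, for lines, and for points with polynomially bounded integer coordinates. Their extension to arbitrary inputs has been blocked by Har-Peled's 2004 result that small coresets do not exist even for two planes in $\R^3$.

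We give a randomized $(1+\eps)$-approximation in time $O(nd+n\log n)$ for every fixed $j$, $k$ and $\eps$, with no assumption on the input.

The algorithm has two ingredients: (i) a procedure that merges many subspaces into one whose sensitivity, relative to every large part of a reweighted family, is nearly the smallest possible, and (ii) a sampling scheme that produces $O(\log n)$ solutions, each of which ignores some points, such that no point is ignored often. Affine flats are handled by the lifting of Maalouf, Statman and Feldman.

We also obtain a Helly-type theorem: if every $H(j,k,\eps)$ points of a set can be covered by $k$ cylinders of radius $1$ around $j$-flats, then $k$ cylinders of radius $1+\eps$ cover the whole set.
\end{abstract}

\section{Introduction}
\paragraph{Motivation.}
Data that come from several sources are often close to a union of a few flats, though not to any single one. Let $P\subseteq\R^d$ be a set of $n$ points, and let $z$ be a positive integer or $\infty$. For a tuple $X=(X^1,\dots,X^k)$ of flats let $\dist(p,X)=\min_c\dist(p,X^c)$, and define
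\[
\cost(P,X)=\Big(\sum_{p\in P}\dist^z(p,X)\Big)^{1/z}\quad(z<\infty),
\qquad
\cost(P,X)=\max_{p\in P}\dist(p,X)\quad(z=\infty).
\]
The \emph{projective clustering} problem is to minimize this cost over all $k$-tuples of affine $j$-subspaces. We denote the optimum by $\opt(P)$. The case $j=0$ contains $k$-median, $k$-means and $k$-center. The case $k=1$, $z=2$ is PCA. The case $j=d-1$, $z=\infty$ asks to cover $P$ by $k$ slabs of least width.

It is NP-hard to decide whether $k$ lines cover a planar point set~\cite{MT82}, which rules out every approximation factor when $k$ is part of the input. One therefore fixes $j$, $k$ and $\eps$, and asks whether a $(1+\eps)$-approximation can be found in time near-linear in $n$.

\subsection{Coresets and earlier algorithms}
The answer is known to be positive for $j=0$~\cite{BHI02,KSS10} and for $k=1$~\cite{HV04,SV07}. It is also positive for lines; see~\cite{APV05,FFS06} for fixed $d$, and~\cite{FL11} for sums in high dimension. The results for lines use \emph{coresets}, which are small weighted subsets that approximate the cost of every solution.

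Har-Peled~\cite{Har04} showed that such subsets do not exist for two slabs in $\R^3$. He gave a near-linear algorithm for that special case, as a first step towards $k$ slabs. Later work restricted the input. For integer coordinates in $[-\Delta,\Delta]$ there are coresets whose size is a power of $\log\Delta$, with an exponent that depends on the parameters~\cite{EV05,VX12a,FSS20,TWZBF22}. In particular, Varadarajan and Xiao~\cite{VX12a} obtained time $nd\,\mathrm{polylog}(nd)$ for $z=1$ when $\Delta$ is polynomial in $nd$.

For unrestricted inputs and general $j,k\ge2$, the approximation schemes that we know of take time $dn^{\mathrm{poly}(j,k,1/\eps)}$~\cite{HV02,DRVW06}, or $n^{O(djk)}$ by exhaustive search. Near-linear time is known if more than $k$ flats may be returned~\cite{FL11}. To our knowledge, the question for exactly $k$ flats was open even for three planes in $\R^3$.

\subsection{Sensitivity}
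\paragraph{Sensitivity of points.}
The sensitivity of $p\in P$ is $\sup_X\dist^z(p,X)/\sum_{q\in P}\dist^z(q,X)$. Sampling by sensitivity gives a coreset whose size is governed by the sum of these numbers~\cite{LS10,FL11,VX12b}. For $k=1$ and $z=2$, Maalouf, Statman and Feldman~\cite{MSF19} computed them to any precision. They append a large coordinate that turns affine subspaces into non-affine ones, express the ratio through the matrix of the orthogonal complement, and pass from matrices back to subspaces by taking eigenvectors.

For $j,k\ge2$ even exact sensitivities do not help, as the following example in the spirit of~\cite{Har04} shows. Let $p_l=(2^l,2^{-l},0)$ for $l=1,\dots,n$, and consider the planes $x_3=\tau2^{-i}x_1$ and $x_3=\tau2^{i}x_2$. As $\tau\to0$, the distance from $p_l$ to their union is $(1+o(1))\tau2^{-|l-i|}$. Hence every $p_i$ has sensitivity at least $1/3$.

\paragraph{Sensitivity of flats.}
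We consider sensitivity with the two roles exchanged: one \emph{flat} is compared with a family of flats, and the supremum is over all \emph{points}. A flat of low sensitivity can replace the family, since no point is much farther from it than from an average member. We take from~\cite{MSF19} the lifting. Like them, we write distances in matrix form and return to subspaces through eigenvectors. Their iteration evaluates a given sensitivity, whereas we have to construct a flat whose sensitivity is small, and this needs a new argument. The bound must be tight, because any slack in it multiplies the approximation factor.

\subsection{Our contribution}
For fixed $j,k,z$ and $\eps$ we obtain:
\begin{enumerate}[(i)]
\item an algorithm that reweights a family of subspaces by a bounded factor, and returns one subspace of nearly minimal sensitivity relative to every heavy subfamily; see Lemma~\ref{lem:merge}.
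\item a $(1+\eps)$-approximation for projective clustering of arbitrary real points in expected time $O(nd+n\log n)$; see Theorem~\ref{thm:main}. The same holds for clustering by non-affine subspaces; see Lemma~\ref{lem:high}.
\item for $z=\infty$, a subset of size independent of $n$, $d$ and the coordinates, whose optimum is within a factor $1+\eps$ of $\opt(P)$; see Corollary~\ref{cor:helly}.
\end{enumerate}
The subset in (iii) preserves only the optimal value, so it does not contradict~\cite{Har04}. The hidden constants involve towers of exponentials. Our results determine the dependence on $n$ and $d$ up to a logarithmic factor, but they do not give a practical algorithm.

\section{Preliminaries}
\paragraph{Notations.}
We write $[T]=\{1,\dots,T\}$. An \emph{$\ell$-subspace} is a non-affine subspace of dimension $\ell$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. For $\dim V\ge\ell$, let $\opt_\ell(P,V)$ be the minimum of $\cost(P,X)$ over all $k$-tuples $X$ of $\ell$-subspaces of $V$. Every subspace $S\subseteq V$ satisfies
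\begin{equation}\label{eq:pyth}
\dist^2(p,S)=\dist^2(\Pi_Vp,S)+\dist^2(p,V).
\end{equation}
For a probability vector $\nu$ on $[T]$ and $I\subseteq[T]$, let $\nu(I)=\sum_{t\in I}\nu_t$, and let $\nu(\cdot\mid I)$ be the conditional distribution. We assume $n\ge2$. The cost of the empty set is $0$.

We work in the randomized real RAM in which roots of polynomials of constant degree take constant time. A semi-algebraic optimization problem of constant size is then solved in constant time~\cite{BPR06}.

\begin{definition}[Sensitivity of a subspace]\label{def:sens}
Let $z<\infty$ and $\ell<d$, and let $(S_t)_{t\in I}$ be $\ell$-subspaces of $\R^d$ with weights $\nu_t\geq0$. The \emph{sensitivity} of an $\ell$-subspace $Y$ relative to them is the infimum of all $s$ such that
\[
\dist^z(p,Y)\le s\sum_{t\in I}\nu_t\,\dist^z(p,S_t)\qquad\text{for every }p\in\R^d.
\]
\end{definition}
For a standard Gaussian point $p$, the expectation of $\dist^z(p,S)$ is the same for all $\ell$-subspaces $S$. Hence the sensitivity is always at least $1/\nu(I)$.

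We use two known theorems.

\begin{theorem}[\cite{VC71}]\label{thm:vc}
For every $v\geq1$ and $\alpha,\delta\in(0,1)$ there is an integer $\sigma=\sigma(v,\alpha,\delta)$ with the following property. Let $w$ be a distribution on a finite set $P$, and let $\mathcal{R}$ be a family of subsets of $P$ of VC-dimension at most $v$. With probability at least $1-\delta$, the empirical distribution $\hat w$ of $\sigma$ independent draws from $w$ satisfies $|\hat w(A)-w(A)|\le\alpha$ for every $A\in\mathcal R$.
\end{theorem}

\begin{theorem}[Dimension reduction for projective clustering~\cite{DV07}]\label{thm:dv}
Fix $k,\ell,\eps$ and $z<\infty$. Given a set $P$ of $n$ points in $\R^d$, $d\geq\ell$, one can compute in $O(nd)$ time a subspace $V$, whose dimension is bounded in terms of $k,\ell,z,\eps$, such that $\opt_\ell(P,V)\le(1+\eps)\opt_\ell(P,\R^d)$ with probability at least $0.95$.
\end{theorem}
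The value $0.95$ is obtained from the constant success probability in~\cite{DV07} by taking the sum of the subspaces from a constant number of runs. We need Theorem~\ref{thm:dv} only when $z$ is finite and $d$ is not fixed.

\section{Sensitivity of Non-affine Subspaces}
We will represent a subspace by the projection matrix $Q$ onto its orthogonal complement. For a fixed point $p$, the residual $Qp$ is linear in $Q$. We therefore begin with vectors $x_1,\dots,x_T\in\R^N$, and look for one vector at which an affine function is small whenever it is small on many of them.

Write $x_t=(y_t\mid u_t)$, where $y_t\in\R^{N-1}$ and $u_t\in\R$. The \emph{thickness} of a non-empty set $S\subseteq[T]$ is
\[
\min_{h}\ \max_{t\in S}|u_t-h(y_t)|,
\]
where $h$ ranges over the affine functions on $\R^{N-1}$. This is a linear program, so the minimum is attained. Algorithm~\ref{alg:center} repeatedly selects a thinnest set of prescribed weight, as in least median of squares regression~\cite{Rou84}, and then gives all the resulting scales equal weight.

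\begin{algorithm}[ht]
\caption{$\textsc{Center}(x_1,\dots,x_T,\eta)$; see Lemma~\ref{lem:center}}\label{alg:center}
\textbf{Input:} Vectors $x_1,\dots,x_T\in\R^N$ and $\eta\in(0,1)$.\\
\textbf{Output:} A probability vector $\nu$ on $[T]$ and a vector $o\in\R^N$.
\begin{enumerate}
\item If $N=0$, return the uniform distribution and the only point of $\R^0$.
\item Set $m:=\lceil8/\eta\rceil$ and $\eta':=m^{-m-1}$.
\item Set $(\nu',o'):=\textsc{Center}(y_1,\dots,y_T,\eta')$ and $S_0:=[T]$.
\item\label{line:thin} For $i=1,\dots,m$: among the sets $S\subseteq S_{i-1}$ with $\nu'(S)\ge\nu'(S_{i-1})/m$, let $S_i$ be one of least thickness. Let $r_i$ be its thickness, and let $h_i$ attain it.
\item Return $\nu:=\frac1m\sum_{i=1}^m\nu'(\cdot\mid S_i)$ and $o:=(o'\mid h_m(o'))$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:center}
Let $(\nu,o)$ be returned by Algorithm~\ref{alg:center}. There is a number $L(N,\eta)\geq1$, which depends only on $N$ and $\eta$, such that:
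\begin{enumerate}[(i)]
\item $\nu_t\le L(N,\eta)/T$ for every $t\in[T]$.
\item for every affine $f:\R^N\to\R$ and every $I\subseteq[T]$ with $\nu(I)\ge\eta$,
\[
|f(o)|\le(1+\eta)\max_{t\in I}|f(x_t)|.
\]
\end{enumerate}
For fixed $N$ and $\eta$, the running time is polynomial in $T$.
\end{lemma}

\begin{proof}
We use induction on $N$. For $N=0$ every affine function is constant, and both claims hold with $L(0,\eta)=1$. Let $N\ge1$.

\textbf{Proof of Claim (i).}
By Line~\ref{line:thin} we have $\nu'(S_i)\ge m^{-m}$ for every $i\le m$. Hence
\begin{equation}\label{eq:dens}
\nu_t\le m^m\nu'_t\qquad\text{for every }t\in[T],
\end{equation}
and we may take $L(N,\eta)=m^mL(N-1,\eta')$.

\textbf{Proof of Claim (ii).}
By~\eqref{eq:dens} we have $\nu'(I)\ge m^{-m}\eta\ge\eta'$. If $f$ does not depend on the last coordinate, the claim thus follows from the induction hypothesis. Otherwise we may scale $f$ so that $f(y\mid u)=u-h(y)$ for an affine function $h$. Let $r=\max_{t\in I}|f(x_t)|$.

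We first show that
\begin{equation}\label{eq:shrink}
r_{i+1}\le r_i/m\qquad\text{for }1\le i<m.
\end{equation}
The numbers $u_t-h_i(y_t)$, $t\in S_i$, lie in $[-r_i,r_i]$. Cover this interval by $m$ intervals of length $2r_i/m$. One of them receives weight at least $\nu'(S_i)/m$. Adding its midpoint to $h_i$ shows that the corresponding indices form a set of thickness at most $r_i/m$. This set is a candidate for $S_{i+1}$, which proves~\eqref{eq:shrink}.

Call $i\in[m]$ \emph{heavy} if $\nu'(I\mid S_i)\ge1/m$. If there are $g$ heavy indices, then $\eta\le\nu(I)\le g/m+1/m$, so $g\ge7$. In particular, there are heavy indices $a$ and $b$ with $b\ge a+2$. Since $a$ is heavy, $I\cap S_a$ is a candidate for $S_{a+1}$, and $h$ shows that its thickness is at most $r$. So $r_{a+1}\le r$, and~\eqref{eq:shrink} gives
\begin{equation}\label{eq:small}
r_m\le r_b\le r/m.
\end{equation}

We now compare $h$ with $h_m$ by way of $h_b$. The triangle inequality and the inclusion $S_m\subseteq S_b$ give
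\[
|h_b(y_t)-h(y_t)|\le r+r_b\quad(t\in I\cap S_b),
\qquad
|h_m(y_t)-h_b(y_t)|\le r_m+r_b\quad(t\in S_m).
\]
Both index sets have $\nu'$-weight at least $\eta'$, the first because $b$ is heavy. Therefore
\begin{align*}
|f(o)|&\le|h_m(o')-h_b(o')|+|h_b(o')-h(o')|\\
&\le(1+\eta')(r+2r_b+r_m)\\
&\le(1+1/m)(1+3/m)\,r\le(1+\eta)\,r,
\end{align*}
where the first inequality uses $f(o)=h_m(o')-h(o')$, the second is the induction hypothesis for $h_m-h_b$ and $h_b-h$, the third is by~\eqref{eq:small}, and the last holds since $7/m\le\eta$.

\textbf{Running time.}
In Line~\ref{line:thin} it suffices to consider sets of the form $\{t\in S_{i-1}:|u_t-h(y_t)|\le\rho\}$, since every candidate is contained in such a set of the same thickness. These sets correspond to the faces of an arrangement of at most $2T$ hyperplanes in the $(N+1)$-dimensional space of pairs $(h,\rho)$. We enumerate the $O(T^{N+1})$ faces and solve one linear program for each.
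\end{proof}

We now apply Lemma~\ref{lem:center} to projection matrices. The vector $o$ need not consist of projection matrices. To round it, we first restrict the family to a small cell. This is possible because the entries of a projection matrix lie in $[-1,1]$.

\begin{algorithm}[ht]
\caption{$\textsc{Merge}(X_1,\dots,X_T,V,\eta)$; see Lemma~\ref{lem:merge}}\label{alg:merge}
\textbf{Input:} A $D$-subspace $V$, identified with $\R^D$ by an orthonormal basis, $k$-tuples $X_1,\dots,X_T$ of $\ell$-subspaces of $V$, and $\eta\in(0,1/3]$.\\
\textbf{Output:} A probability vector $\nu$ on $[T]$ and a $k$-tuple $Y$ of $\ell$-subspaces of $V$.
\begin{enumerate}
\item Let $Q_t^c\in\R^{D\times D}$ be the projection onto the orthogonal complement of $X_t^c$ in $V$. Set $N:=kD^2$ and $x_t:=(Q_t^1,\dots,Q_t^k)\in[-1,1]^N$.
\item Divide $[-1,1]^N$ into $\lceil4D/\eta\rceil^N$ equal cubes. Let $J$ be the set of indices $t$ for which $x_t$ lies in the most populated cube.
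\item Set $(\nu,o):=\textsc{Center}((x_t)_{t\in J},\eta)$, and $\nu_t:=0$ for $t\notin J$. Write $o=(M^1,\dots,M^k)$, where $M^c\in\R^{D\times D}$.
\item For $c\in[k]$, let $Y^c$ be spanned by orthonormal eigenvectors for the $\ell$ smallest eigenvalues of $(M^c)^\top M^c$.
\item Return $\nu$ and $Y:=(Y^1,\dots,Y^k)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:merge}
Let $(\nu,Y)$ be returned by Algorithm~\ref{alg:merge}. There is a number $\Lambda=\Lambda(D,k,\eta)\geq1$ such that $\nu_t\le\Lambda/T$ for every $t$. Moreover, for every $c\in[k]$, $I\subseteq[T]$ and $p\in\R^d$:
\begin{enumerate}[(i)]
\item if $\nu(I)\ge\eta$, then $\dist(p,Y^c)\le(1+3\eta)\max_{t\in I}\dist(p,X_t^c)$.
\item if $z<\infty$, then $(\nu(I)-\eta)\,\dist^z(p,Y^c)\le(1+3\eta)^z\sum_{t\in I}\nu_t\,\dist^z(p,X_t^c)$.
\end{enumerate}
\end{lemma}
For $\nu(I)>\eta$, Claim (ii) bounds the sensitivity of $Y^c$ relative to $(X^c_t)_{t\in I}$ by $(1+3\eta)^z/(\nu(I)-\eta)$. This is close to the lower bound $1/\nu(I)$, simultaneously for all $I$ of weight much larger than $\eta$.

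\begin{proof}
The bound on $\nu_t$ holds with $\Lambda=\lceil4D/\eta\rceil^NL(N,\eta)$, by the choice of $J$ and Lemma~\ref{lem:center}(i).

\textbf{Proof of Claim (i).}
Fix $t_0\in J$. For $t\in J$, each coordinate of $x_t-x_{t_0}$ is at most $\eta/(2D)$ in absolute value. By Lemma~\ref{lem:center}(ii) for the index set $J$, each coordinate of $o-x_{t_0}$ is at most $\eta/D$ in absolute value. Hence $\norm{M^c-Q^c_{t_0}}_F\le\eta$. The matrix $Q^c_{t_0}$ has $D-\ell$ singular values equal to $1$, so by Weyl's inequality the $D-\ell$ largest singular values of $M^c$ are at least $1-\eta$. By the choice of $Y^c$, the vector $v=\Pi_Vp$ satisfies
\begin{equation}\label{eq:round}
(1-\eta)\,\dist(v,Y^c)\le\norm{M^cv}.
\end{equation}
Let $e$ be a unit vector with $e^\top M^cv=\norm{M^cv}$. Apply Lemma~\ref{lem:center}(ii) to the set $I\cap J$ and the linear function $f(A^1,\dots,A^k)=e^\top A^cv$. This gives
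\begin{equation}\label{eq:lin}
\norm{M^cv}\le(1+\eta)\max_{t\in I}|e^\top Q_t^cv|\le(1+\eta)\max_{t\in I}\dist(v,X_t^c).
\end{equation}
Since $(1+\eta)/(1-\eta)\le1+3\eta$, inequalities~\eqref{eq:round} and~\eqref{eq:lin} prove the claim for $v$. It follows for $p$ by~\eqref{eq:pyth}.

\textbf{Proof of Claim (ii).}
Let $I_0=\{t:(1+3\eta)\dist(p,X_t^c)<\dist(p,Y^c)\}$. By Claim (i), $\nu(I_0)<\eta$. Every $t\in I\setminus I_0$ satisfies $\dist^z(p,Y^c)\le(1+3\eta)^z\dist^z(p,X_t^c)$. Multiplying by $\nu_t$ and summing over these $t$ proves the claim.
\end{proof}

\section{Clustering by Non-affine Subspaces}
An optimal solution for a sample of constant size is good for all the points except a small fraction, which we call its \emph{outliers}; compare the robust medians of~\cite{FL11}. Algorithm~\ref{alg:cluster} doubles the weight of the outliers and samples again. This reweighting is the method of Clarkson~\cite{Cla95}, and it was used for lines in~\cite{APV05}. There, the existence of a small certificate forces some round to have no outliers. We have no such guarantee, and we merge the rounds instead.

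Fix a $D$-subspace $V$ and a positive function $\omega$ on $P$. Consider the sets
\begin{equation}\label{eq:ranges}
\{p\in P:\dist^2(p,X)>\theta\,\omega(p)\},
\end{equation}
where $\theta\ge0$ and $X$ is a $k$-tuple of $\ell$-subspaces of $V$. Map $p$ to $(vv^\top,\dist^2(p,V),\omega(p))\in\R^{D^2+2}$, where $v=\Pi_Vp$. By~\eqref{eq:pyth}, each set~\eqref{eq:ranges} is the preimage of an intersection of $k$ halfspaces. The VC-dimension of these sets is therefore at most a number $v_0$ that depends only on $D$ and $k$. Given $\eps\in(0,1/10]$, we set
\[
\eta=\frac{\eps}{k},\qquad
\gamma=\frac{\eps^2}{24\Lambda(D,k,\eta)},\qquad
\alpha=\frac{\eps\gamma}{2},\qquad
\sigma=\sigma\Big(v_0,\alpha,\frac\eps4\Big),\qquad
T=\Big\lceil\frac{\log_2n}{\gamma}\Big\rceil.
\]
These definitions are not circular, because $\Lambda$ does not depend on the number of merged solutions.

\begin{algorithm}[ht]
\caption{$\textsc{Non-Affine-Clustering}(P,V,k,\ell,\eps)$; see Lemma~\ref{lem:cluster}}\label{alg:cluster}
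\textbf{Input:} A set $P$ of $n$ points, a subspace $V$ of dimension $D\ge\ell$, and $\eps\in(0,1/10]$.\\
\textbf{Output:} A $k$-tuple $Y$ of $\ell$-subspaces of $V$, and for $z=\infty$ also a set $B\subseteq P$.
\begin{enumerate}
\item Set $W(p):=1$ for every $p\in P$.
\item For $t=1,\dots,T$:
\begin{enumerate}[(a)]
\item Let $w$ be the distribution proportional to $W$. Let $B_t$ be a multiset of $\sigma$ independent draws from $w$.
\item If $z<\infty$, let $X_t$ minimize $\frac1\sigma\sum_{p\in B_t}\dist^z(p,X)/w(p)$ over the $k$-tuples of $\ell$-subspaces of $V$, and let $b_t$ be the minimum. Set $O_t:=\{p\in P:\dist^z(p,X_t)/w(p)>2b_t/\gamma\}$.
\item If $z=\infty$, let $X_t$ attain $b_t:=\opt_\ell(B_t,V)$. Set $O_t:=\{p\in P:\dist(p,X_t)>b_t\}$.
\item If $w(O_t)\le\gamma$, \emph{accept} round $t$ and double $W(p)$ for every $p\in O_t$.
\end{enumerate}
\item Let $K$ consist of the $\lceil\eps T/8\rceil$ accepted rounds with the smallest values of $\cost(P\setminus O_t,X_t)$. If there are too few accepted rounds, report failure.
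\item Set $(\nu,Y):=\textsc{Merge}((X_t)_{t\in K},V,\eta)$ and return $Y$. If $z=\infty$, also return $B:=B_t$ for the $t\in K$ with the largest $b_t$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:cluster}
For fixed $D,k,\ell,z$ and $\eps$, Algorithm~\ref{alg:cluster} runs in time $O(nd+n\log n)$ and reports failure with probability at most $0.01$. Moreover:
\begin{enumerate}[(i)]
\item if $z<\infty$, then with probability at least $0.99$ it returns $Y$ with $\cost(P,Y)\le(1+10\eps)\opt_\ell(P,V)$.
\item if $z=\infty$ and it does not report failure, then $\cost(P,Y)\le(1+3\eps)\opt_\ell(B,V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We compute the coordinates of $\Pi_Vp$ and the number $\dist(p,V)$ for all $p$ in $O(nd)$ time. By~\eqref{eq:pyth}, each $X_t$ is then the solution of a semi-algebraic problem of constant size, and each round takes $O(n)$ time. The call to \textsc{Merge} takes time polynomial in $T=O(\log n)$, which is $O(n)$.

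\textbf{Many rounds are good.}
Let $R=\opt_\ell(P,V)$. Call round $t$ \emph{good} if it is accepted and
\begin{equation}\label{eq:good}
\cost(P\setminus O_t,X_t)\le(1+\eps)^2R.
\end{equation}
Condition on the earlier rounds, so that $w$ is fixed. Let $\hat w$ be the empirical distribution of $B_t$. Let $E$ be the event that $\hat w$ and $w$ differ by at most $\alpha$ on all the sets~\eqref{eq:ranges}, where $\omega=w^{2/z}$ if $z<\infty$ and $\omega=1$ if $z=\infty$. By Theorem~\ref{thm:vc}, $\Pr(E)\ge1-\eps/4$.

If $z=\infty$, then $\hat w(O_t)=0$ and $\cost(P\setminus O_t,X_t)\le b_t\le R$. So $E$ implies that the round is good.

If $z<\infty$, let $g(p)=\dist^z(p,X_t)/w(p)$. The mean of $g$ under $\hat w$ is $b_t$, so $\hat w(O_t)\le\gamma/2$ by Markov's inequality. This also holds when $b_t=0$. Under $E$ we get $w(O_t)\le\gamma/2+\alpha\le\gamma$, so the round is accepted. Under $E$ we also have
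\[
\cost^z(P\setminus O_t,X_t)
\le\int_0^{2b_t/\gamma}w(g>\theta)\,d\theta
\le\int_0^{\infty}\hat w(g>\theta)\,d\theta+\frac{2\alpha b_t}{\gamma}
=(1+\eps)b_t,
\]
where the first inequality holds since the first integral equals $\sum_pw(p)\min\{g(p),2b_t/\gamma\}$. Substituting an optimal solution in the definition of $b_t$ shows that $\mathbb{E}\,b_t\le R^z$. By Markov's inequality, $b_t\le(1+\eps)R^z$ with probability at least $\eps/(1+\eps)\ge\eps/2$. This event and $E$ together imply that the round is good.

In both cases, each round is good with conditional probability at least $\eps/4$. The number of good rounds thus stochastically dominates a binomial variable with parameters $T$ and $\eps/4$. By the Chernoff bound, it is less than $\eps T/8$ with probability at most $e^{-\eps T/32}\le0.01$, where we used $T\ge24/\eps^2$. Outside this event the algorithm does not fail, and by the choice of $K$ every $t\in K$ satisfies~\eqref{eq:good}.

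\textbf{No point is an outlier often.}
Suppose that the algorithm does not fail, and fix $p\in P$. An accepted round multiplies the total weight by at most $1+\gamma$. If $p\in O_t$ for $a$ accepted rounds, then $2^a\le n(1+\gamma)^T$, and so $a\le3\gamma T$. By Lemma~\ref{lem:merge},
\[
\nu(\{t\in K:p\in O_t\})\le\frac{3\gamma T\Lambda}{|K|}\le\frac{24\gamma\Lambda}{\eps}=\eps.
\]
Partition the other rounds of $K$ into sets $I_1,\dots,I_k$ such that $\dist(p,X_t)=\dist(p,X_t^c)$ for $t\in I_c$. Then
\begin{equation}\label{eq:mass}
\sum_{c=1}^k\nu(I_c)\ge1-\eps.
\end{equation}
These sets depend on $p$, which is why we needed Lemma~\ref{lem:merge} for all index sets at once.

\textbf{Proof of Claim (i).}
We have
\begin{align*}
(1-2\eps)\,\dist^z(p,Y)
&\le\sum_{c=1}^k\max\{\nu(I_c)-\eta,0\}\,\dist^z(p,Y^c)\\
&\le(1+3\eps)^z\sum_{t\in K:\,p\notin O_t}\nu_t\,\dist^z(p,X_t),
\end{align*}
where the first inequality is by~\eqref{eq:mass} and $k\eta=\eps$, and the second is by Lemma~\ref{lem:merge}(ii). Summing over $p\in P$ gives
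\[
(1-2\eps)\,\cost^z(P,Y)\le(1+3\eps)^z\sum_{t\in K}\nu_t\,\cost^z(P\setminus O_t,X_t).
\]
When every $t\in K$ satisfies~\eqref{eq:good}, it follows that
\[
\cost(P,Y)\le\frac{(1+3\eps)(1+\eps)^2}{1-2\eps}\,R\le(1+10\eps)R,
\]
where the last inequality holds since $\eps\le1/10$.

\textbf{Proof of Claim (ii).}
By~\eqref{eq:mass}, some $c$ has $\nu(I_c)\ge(1-\eps)/k\ge\eta$. For every $t\in I_c$ we have $\dist(p,X_t^c)\le b_t\le\opt_\ell(B,V)$. Lemma~\ref{lem:merge}(i) now gives $\dist(p,Y)\le(1+3\eps)\opt_\ell(B,V)$.
\end{proof}

For fixed $d$ we may take $V=\R^d$. The next lemma removes this restriction. For $z=\infty$ we enlarge $V$ step by step, in the manner of~\cite{BHI02,HV02}, using the sets $B$ to find the new directions.

\begin{lemma}\label{lem:high}
Fix $k,\ell,z$ and $\eps\in(0,1/10]$. Given a set $P$ of $n$ points in $\R^d$, $d\ge\ell$, one can compute in expected time $O(nd+n\log n)$ a $k$-tuple $Y$ of $\ell$-subspaces such that:
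\begin{enumerate}[(i)]
\item if $z<\infty$, then $\cost(P,Y)\le(1+12\eps)\opt_\ell(P,\R^d)$ with probability at least $0.9$.
\item if $z=\infty$, then $\cost(P,Y)\le(1+12\eps)\opt_\ell(C,\R^d)$ for a set $C\subseteq P$ that is also computed, and whose size is bounded in terms of $k,\ell,\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Proof of Claim (i).}
Run Algorithm~\ref{alg:cluster} on the subspace of Theorem~\ref{thm:dv}, and return an arbitrary tuple if it fails. The claim follows from Lemma~\ref{lem:cluster}(i), since $(1+10\eps)(1+\eps)\le1+12\eps$.

\textbf{Proof of Claim (ii).}
Let $q=k\ell$. For $i=1,\dots,q+1$, let $a_i$ be a point of $P$ that is farthest from $\spn(a_1,\dots,a_{i-1})$, and let $\lambda_i$ be its distance. Then $\lambda_1\ge\dots\ge\lambda_{q+1}$. Let $V_1=\spn(a_1,\dots,a_q)$, enlarged to dimension $\ell$ if it is smaller.

Let $G=\lceil q4^{q+2}\ell^2/\eps^2\rceil$. For $i=1,\dots,G$, run Algorithm~\ref{alg:cluster} on $(P,V_i)$ until it does not fail. Denote its output by $(Y_i,C_i)$, and set $V_{i+1}=V_i+\spn(C_i)$. Return the $Y_i$ of least cost, and the set
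\[
C=\{a_1,\dots,a_{q+1}\}\cup C_1\cup\dots\cup C_G.
\]
By induction on $i$, both $\dim V_i$ and $|C_i|$ are bounded in terms of $k,\ell,\eps$. This gives the bounds on $|C|$ and on the running time.

Let $R=\opt_\ell(C,\R^d)$ be attained by $(S^1,\dots,S^k)$. By Lemma~\ref{lem:cluster}(ii), it suffices to find an index $i$ with
\begin{equation}\label{eq:goal}
\opt_\ell(C_i,V_i)\le(1+\eps)R.
\end{equation}

We first prove that $\lambda_{q+1}\le2^{q+1}R$, by the classical analysis of pivoted Gram--Schmidt. We may assume that $\lambda_{q+1}>0$. Let $e_1,\dots,e_{q+1}$ be the Gram--Schmidt orthonormalization of $a_1,\dots,a_{q+1}$. By the greedy choice,
\[
a_i=\lambda_ie_i+\sum_{i'<i}\tau_{ii'}\lambda_{i'}e_{i'}\qquad\text{with }|\tau_{ii'}|\le1.
\]
Let $Q$ be the projection onto the orthogonal complement of $S^1+\dots+S^k$. Since $\norm{Qa_i}\le R$, induction on $i$ gives $\lambda_i\norm{Qe_i}\le2^{i-1}R$. The kernel of $Q$ has dimension at most $q$, so $\sum_i\norm{Qe_i}^2\ge1$. Hence $\lambda_{q+1}^2\le\sum_i\lambda_i^2\norm{Qe_i}^2\le4^{q+1}R^2$. In particular,
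\begin{equation}\label{eq:start}
\dist(p,V_1)\le2^{q+1}R\qquad\text{for every }p\in P.
\end{equation}

Assign each $p\in C$ to a nearest subspace $S^c$, and let $\bar p=\Pi_{S^c}p$, so that $\norm{p-\bar p}\le R$. Among the vectors $\bar p$ that are assigned to $S^c$, choose a basis $A_c$ of their span of maximum volume. Then $|A_c|\le\ell$. By Cramer's rule, each of these vectors is a combination of $A_c$ with coefficients in $[-1,1]$. Define
\[
\Phi_i=\sum_{c=1}^k\sum_{x\in A_c}\dist^2(x,V_i).
\]
By~\eqref{eq:start}, $\Phi_1\le q(2^{q+1}+1)^2R^2\le q4^{q+2}R^2$.

Suppose that~\eqref{eq:goal} fails for $i$. Each $\Pi_{V_i}S^c$ is contained in an $\ell$-subspace of $V_i$, so some $p\in C_i$ satisfies $\norm{p-\Pi_{V_i}\bar p}>(1+\eps)R$. On the other hand $p\in V_{i+1}$, and hence
\[
\norm{p-\Pi_{V_{i+1}}\bar p}=\norm{\Pi_{V_{i+1}}(p-\bar p)}\le R.
\]
It follows that $\norm{(\Pi_{V_{i+1}}-\Pi_{V_i})\bar p}>\eps R$. So if $p$ is assigned to $S^c$, some $x\in A_c$ has $\norm{(\Pi_{V_{i+1}}-\Pi_{V_i})x}>\eps R/\ell$. By the Pythagorean theorem, $\Phi_{i+1}<\Phi_i-(\eps R/\ell)^2$. If this happened for all $i\in[G]$, we would get $\Phi_{G+1}<0$. Thus~\eqref{eq:goal} holds for some $i$.
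\end{proof}

\section{Reduction from Affine to Non-Affine Clustering}
We use the lifting of~\cite[Section~4]{MSF19}, with its distinction between subspaces that pass near the data and subspaces that are far from it. We need a version that holds for each point separately, so we include a proof. Let $\eps\in(0,1/10]$, $\Delta=\max_{p\in P}\norm p$ and $r=2\Delta/\eps$. For $p\in\R^d$ let $p'=(p\mid r)\in\R^{d+1}$. For an affine $j$-subspace $F$, let $F'$ be the $(j+1)$-subspace spanned by $\{x':x\in F\}$.

\begin{lemma}\label{lem:lift}
Let $0\le j\le d-1$. Then:
\begin{enumerate}[(i)]
\item every affine $j$-subspace $F$ satisfies $\dist(p',F')\le\dist(p,F)$ for every $p\in P$.
\item given a $(j+1)$-subspace $S$ of $\R^{d+1}$, one can compute in $O(d)$ time an affine $j$-subspace $F$ such that $\dist(p,F)\le(1+\eps)\dist(p',S)$ for every $p\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
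Write $F=b+U$, where $U$ is a $j$-subspace and $b\perp U$. Then $F'$ is the orthogonal sum of $U\times\{0\}$ and the line through $b'$. For $p\in\R^d$, let $v$ be the component of $p-b$ orthogonal to $U$, so that $\dist(p,F)=\norm v$. Since $p'=(p-b\mid0)+b'$,
\begin{equation}\label{eq:lift}
\dist^2(p',F')=\norm v^2-\frac{\langle v,b\rangle^2}{\norm b^2+r^2}.
\end{equation}

\textbf{Proof of Claim (i).} This is immediate from~\eqref{eq:lift}.

\textbf{Proof of Claim (ii).}
Let $0'=(0\mid r)$. If $\dist(0',S)>2\Delta$, then $\dist(p',S)\ge\Delta\ge\norm p$ for every $p\in P$. In this case any $j$-subspace $F$ through the origin satisfies the claim.

Otherwise $\dist(0',S)\le\eps r<r$, so $S$ is not contained in $\R^d\times\{0\}$. Then $F=\{x:x'\in S\}$ is an affine $j$-subspace and $S=F'$. Substituting $p=0$ in~\eqref{eq:lift} gives $\norm b^2/(\norm b^2+r^2)=\dist^2(0',S)/r^2\le\eps^2$. By~\eqref{eq:lift} and the Cauchy--Schwarz inequality,
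\[
\dist^2(p',S)\ge(1-\eps^2)\,\dist^2(p,F).
\]
The claim follows since $(1-\eps^2)^{-1/2}\le1+\eps$.
\end{proof}

\section{Clustering by Affine Subspaces}

\begin{algorithm}[ht]
\caption{$\textsc{Affine-Clustering}(P,k,j,\eps)$; see Theorem~\ref{thm:main}}\label{alg:main}
\textbf{Input:} A set $P$ of $n$ points in $\R^d$, integers $k\ge1$ and $0\le j\le d-1$, and $\eps\in(0,1)$.\\
\textbf{Output:} A $k$-tuple $F$ of affine $j$-subspaces.
\begin{enumerate}
\item Set $\eps_0:=\eps/15$, $r:=2\max_{p\in P}\norm p/\eps_0$ and $P':=\{(p\mid r):p\in P\}$.
\item Compute $Y$ by applying Lemma~\ref{lem:high} to $P'$, with $\ell=j+1$ and $\eps_0$.
\item For $c\in[k]$, compute $F^c$ by applying Lemma~\ref{lem:lift}(ii) to $Y^c$, with $\eps_0$.
\item Return $F:=(F^1,\dots,F^k)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix integers $k\ge1$ and $j\ge0$, an exponent $z\in\{1,2,\dots\}\cup\{\infty\}$, and $\eps\in(0,1)$. For every $d>j$ and every set $P$ of $n$ points in $\R^d$, Algorithm~\ref{alg:main} runs in expected time $O(nd+n\log n)$, where the constant depends only on $j,k,z$ and $\eps$. With probability at least $0.9$, and with probability $1$ if $z=\infty$, its output satisfies
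\[
\cost(P,F)\le(1+\eps)\,\opt(P).
\]
\end{theorem}

\begin{proof}
If $z<\infty$, let $C=P$. If $z=\infty$, let $C\subseteq P$ be the set whose lift $C'$ is returned in Lemma~\ref{lem:high}(ii). With the stated probability,
\begin{equation}\label{eq:final}
\cost(P,F)\le(1+\eps_0)\cost(P',Y)\le(1+\eps_0)(1+12\eps_0)\opt_{j+1}(C',\R^{d+1})\le(1+\eps)\opt(C),
\end{equation}
where the first inequality is by Lemma~\ref{lem:lift}(ii), the second is by Lemma~\ref{lem:high}, and the third is by Lemma~\ref{lem:lift}(i) and the choice of $\eps_0$. The approximation bound follows since $\opt(C)\le\opt(P)$. The running time is dominated by that of Lemma~\ref{lem:high}.
\end{proof}

The failure probability drops to $\delta$ if we keep the best of $O(\log(1/\delta))$ runs. The proof also has a geometric consequence. A \emph{$j$-cylinder} of radius $\rho$ is the set of points at distance at most $\rho$ from an affine $j$-subspace.

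\begin{corollary}\label{cor:helly}
For every $j\ge0$, $k\ge1$ and $\eps\in(0,1)$ there is an integer $H=H(j,k,\eps)$ such that the following holds in every dimension $d>j$. If every subset of at most $H$ points of a finite set $P\subseteq\R^d$ can be covered by $k$ $j$-cylinders of radius $1$, then $P$ can be covered by $k$ $j$-cylinders of radius $1+\eps$.
\end{corollary}

\begin{proof}
Take $z=\infty$, and let $H$ be the bound on $|C|$ from Lemma~\ref{lem:high}(ii) for the parameters $k$, $j+1$ and $\eps/15$. The assumption gives $\opt(C)\le1$, so $\cost(P,F)\le1+\eps$ by~\eqref{eq:final}.
\end{proof}

\section{Conclusions and Open Problems}
Projective clustering has a near-linear approximation scheme for all real inputs, although it has no small coresets. The sensitivities of the points can sum to $\Omega(n)$. Every family of flats, however, can be reweighted so that a single flat has nearly minimal sensitivity relative to each heavy part of it. This suffices to combine solutions that fail on different points.

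The main remaining question is the dependence on $j$, $k$ and $\eps$. Our bound on $L(N,\eta)$ is a tower of height about $N$, and the proof of Lemma~\ref{lem:high}(ii) iterates it. We do not know whether a tower is necessary in Lemma~\ref{lem:center}, or whether time $2^{\mathrm{poly}(j,k,1/\eps)}\,nd\log n$ is achievable. We also do not know whether a constant number of passes over the data suffices when the memory is polylogarithmic in $n$.

\end{document}
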